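\documentclass[12pt]{article}
\usepackage[text={17cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfS}{\bm\Sigma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\spR}{\mathbb{R}}
\newcommand{\spC}{\mathbb{C}}

\begin{document}

\title{Approximate blind deconvolution of covariance matrix inverses\\ for stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bfW$ be the inverse of a positive definite Toeplitz matrix of size $N$. We ask how well $\bfW$ can be
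approximated by a convolution $\bfA\ast\bfB$ of positive definite matrices of prescribed sizes $L$ and $K=N-L+1$.
We prove that one can always achieve $\bfW\preceq\bfA\ast\bfB\preceq C\,\bfW$ with an absolute constant $C$ and
with complex Hermitian $\bfA$ and $\bfB$ that are again inverses of Toeplitz matrices. For real $\bfW$ the factors
can be taken real if $L$ and $K$ are not both even, and also whenever $\bfW$ comes from a stationary
autoregression of order at most $N-2$. In these cases the vector and matrix norms of Hankel structured low-rank
approximation can be made equivalent uniformly in the noise, the series length and the window length. No uniform
bound exists for real factors of two even sizes and general stationary noise, or for non-stationary noise. Our
value of $C$ is very large. For a fixed stationary autoregression and $L/N\to0$ we give explicit banded factors with
$C=1+O(L/N)$.
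\end{abstract}

\section{Introduction}

Let $L$ and $K$ be positive integers and $N=L+K-1$. A square matrix $\mathbf U=(u_{i,j})$, indexed from zero, has
the generating function (gf) $G_{\mathbf U}(z,w)=\sum u_{i,j}z^iw^j$. For matrices $\bfA$ of size $L$ and $\bfB$
of size $K$, the convolution $\bfA\ast\bfB$ is the matrix of size $N$ whose gf is $G_\bfA G_\bfB$. A blind
deconvolution of $\bfW$ is a representation $\bfW=\bfA\ast\bfB$.

Denote by $\cW_n$ the set of inverses of positive definite Hermitian Toeplitz matrices of size $n$. These are
the inverses of the non-singular autocovariance matrices of stationary processes, real or complex.
Golyandina and Zhigljavsky \cite{GZ} studied blind deconvolution for autoregressive (AR) processes and found
strong obstructions to it. For instance, a stationary AR(1) model with non-zero coefficient admits no
deconvolution with symmetric factors of sizes at least two. They concluded that $\bfW$ has to be matched
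approximately. We ask how good the match can be.

Write $\mathbf U\preceq\mathbf V$ if $\mathbf V-\mathbf U$ is non-negative definite. For positive definite $\bfW$ and
non-negative definite $\bfA$ and $\bfB$, the \emph{distortion} of the pair $(\bfA,\bfB)$ is the least $C$ such that
\begin{equation}\label{eq:dist}
  \bfW\preceq c\,\bfA\ast\bfB\preceq C\,\bfW\quad\text{for some } c>0 .
\end{equation}
It is infinite if $\bfA\ast\bfB$ is singular, and it equals one exactly when $\bfA\ast\bfB$ is proportional to
$\bfW$. One could expect the best distortion to grow with the length of the series, with the order of the model,
or as the covariance matrix approaches a singular one. Our main result is that, with complex Hermitian factors, it is
bounded by an absolute constant for all $L$, $K$ and $\bfW\in\cW_N$. With real factors the same holds for real
$\bfW$ if and only if $L$ and $K$ are not both even.

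The paper is organized as follows. Section~\ref{sec:mot} relates the distortion to low-rank approximation
and reviews earlier work. In Section~\ref{sec:graph} we show that, for suitable $\bfA\in\cW_L$ and $\bfB\in\cW_K$,
the matrix $\bfA\ast\bfB$ is the Laplacian of a weighted bipartite graph in a basis that diagonalizes $\bfW$.
In Section~\ref{sec:main} we choose the graph so that it has a uniform spectral gap, which gives the main result,
Theorem~\ref{th:main}. Section~\ref{sec:real} deals with real factors. Section~\ref{sec:lower} shows that the
assumptions on parity and stationarity cannot be dropped. In Section~\ref{sec:ar} we obtain distortion close to
one for a fixed stationary AR($p$) model and a short window. Section~\ref{sec:concl} contains conclusions.

\section{Motivation: the price of the matrix form of HSLRA}\label{sec:mot}

Suppose that a series $\mathbf x\in\spR^N$ is the sum of a signal and a noise with covariance matrix $\bfS$.
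The signal is assumed to have an $L\times K$ trajectory matrix of rank at most $r$, where the trajectory matrix of
$\mathbf y$ is $\mathcal T_L(\mathbf y)=(y_{l+k})$. Hankel structured low-rank approximation (HSLRA) estimates the
signal by minimizing a distance to $\mathbf x$ over all series $\mathbf y$ with this property.

The \emph{vector form} of HSLRA uses $\|\mathbf x-\mathbf y\|_\bfW^2=(\mathbf x-\mathbf y)^\top\bfW(\mathbf x-\mathbf y)$ with
$\bfW=\bfS^{-1}$, which gives the maximum likelihood estimate for Gaussian noise. The \emph{matrix form} uses
$\tr(\bfA\mathbf Z\bfB\mathbf Z^\top)$ with $\mathbf Z=\mathcal T_L(\mathbf x-\mathbf y)$ and real positive definite
$\bfA$, $\bfB$. In this norm the projection onto matrices of rank at most $r$ is one singular value decomposition,
so that Cadzow iterations \cite{Cadzow} are available. By \cite[Theorem~1]{GZ}, the matrix form is the vector
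form with $\bfW$ replaced by $\bfA\ast\bfB$. Hence the distortion measures what is lost in passing from one form to the
other. In particular, under \eqref{eq:dist} every solution $\widehat{\mathbf y}$ of the matrix form satisfies
\[
  \|\mathbf x-\widehat{\mathbf y}\|^2_\bfW\le C\min_{\mathbf y}\|\mathbf x-\mathbf y\|^2_\bfW ,
\]
whatever the data and the rank.

For white noise, exact deconvolutions with singular diagonal factors are studied in \cite{ZGG}.
Positive definite weights that approximate given series weights are proposed in \cite{GiZ,ZG}; see
\cite[Section~2.4]{GU} for a review. For AR($p$), \cite[Section~7]{GZ} excludes an exact deconvolution of a
stationary model with a diagonal factor of size larger than $p$.

The obvious choices of weights give no uniform bound. Taking for $\bfA$ and $\bfB$ the inverse covariance matrices of
$L$ and $K$ consecutive values of the noise gives distortion $\min(L,K)$ already for white noise. Weights that
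are exact for white noise have distortion equal to the condition number of $\bfS$. We know of no earlier
bound that is independent of $\bfS$, $N$ and $L$.

\section{Inverses of autocovariance matrices and their convolutions}\label{sec:graph}

\subsection{Matrices and polynomials}

Let $\cP_n$ be the space of complex polynomials in $z$ of degree less than $n$. We identify $u\in\cP_n$ with its
column of coefficients $\mathbf u$ and put $[u]=\mathbf u\mathbf u^*$. Then
\begin{equation}\label{eq:rankone}
  [u]\ast[v]=[uv],\qquad u\in\cP_L,\ v\in\cP_K .
\end{equation}
Every non-negative definite matrix is a sum of matrices $[u]$. Therefore convolution with a non-negative definite
matrix preserves the order $\preceq$.

A positive definite matrix $\bfS$ of size $n$ defines the inner product $\langle u,v\rangle=\mathbf v^*\bfS\mathbf u$ on
$\cP_n$. If $u_1,\dots,u_m$ are orthonormal, then $\bigl(\sum_j[u_j]\bigr)\bfS$ is the orthogonal projector onto
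their span. In particular,
\begin{equation}\label{eq:onb}
  \bfS^{-1}=\sum_{j}[u_j]\quad\text{for every orthonormal basis } (u_j) \text{ of } \cP_n .
\end{equation}
The matrix $\bfS$ is Toeplitz if and only if multiplication by $z$ is an isometry from $\cP_{n-1}$ into $\cP_n$.
This is the case if the inner product is that of $L^2(\mu)$ for a measure $\mu$ on the unit circle.

\subsection{Nodes and weights}

For $x\in\spR\cup\{\infty\}$ define the linear polynomials
\[
  \ell_x(z)=\mathrm i(1+z)-x(1-z)\quad(x\in\spR),\qquad \ell_\infty(z)=1-z .
\]
Their roots $z_x=(x-\mathrm i)/(x+\mathrm i)$ and $z_\infty=1$ run once over the unit circle. Put
$\ell_Y=\prod_{x\in Y}\ell_x$ for a finite set $Y$. Given a set $X$ of $n$ nodes and weights $\nu_x>0$, define
\[
  \bfW(X,\nu)=\sum_{x\in X}\nu_x\,[\ell_{X\setminus\{x\}}] .
\]
We call a set, or a function on it, \emph{symmetric} if it is invariant under $x\mapsto-x$, where $-\infty=\infty$.
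The next lemma is a form of the classical Szeg\H{o} quadrature \cite{JNT}.

\begin{lemma}\label{lem:nodes}
(i) $\bfW(X,\nu)\in\cW_n$, and this matrix is real if $X$ and $\nu$ are symmetric.

(ii) Every $\bfW\in\cW_N$ equals $\bfW(X,\pi)$ for some $X\subset\spR$ with $|X|=N$ and some weights $\pi$.
If $\bfW$ is real, $X$ and $\pi$ can be taken symmetric.
\end{lemma}

\begin{proof}
(i) The polynomials $\sqrt{\nu_x}\,\ell_{X\setminus\{x\}}$ are orthonormal for the measure with masses
\begin{equation}\label{eq:masses}
  \mu(\{z_x\})=\nu_x^{-1}\,|\ell_{X\setminus\{x\}}(z_x)|^{-2},\qquad x\in X,
\end{equation}
so \eqref{eq:onb} applies. Conjugating the coefficients turns $\ell_x$ into $\pm\ell_{-x}$, which gives the second claim.

(ii) Equip $\cP_N$ with the inner product given by $\bfS=\bfW^{-1}$. Let $v$ and $v'$ be unit normals to
$\cP_{N-1}$ and $z\cP_{N-1}$, taken real if $\bfS$ is real. Define $U_\beta u=zu$ for $u\in\cP_{N-1}$ and
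$U_\beta v=\beta v'$. A fixed vector of $U_0$ must lie in $\cP_{N-1}$, since its norm is preserved, and so it is zero.
Thus the affine function $\beta\mapsto\det(I-U_\beta)$ is non-zero at $0$, and hence at some $\beta\in\{1,-1\}$.

For this $\beta$ the operator $U=U_\beta$ is unitary, $1$ is not its eigenvalue, and $u(U)1=u$ for all $u\in\cP_N$.
So the spectral measure $\mu$ of the constant polynomial has $N$ atoms $z_x$ with $x\in\spR$, and it represents
the inner product. Define the weights by \eqref{eq:masses}. If $\bfS$ is real, then $U$ is real and $\mu$ is
invariant under conjugation, which sends $z_x$ to $z_{-x}$.
\end{proof}

\subsection{Convolution expressed through a bipartite graph}

Split a set $X\subset\spR$ of $N$ nodes into parts $S$ and $T$ with $|S|=K$ and $|T|=L-1$. Take positive weights
$\nu$ on $X\cup\{\infty\}$ with $\nu_\infty=1$. Join every $s\in S$ to every $t\in T\cup\{\infty\}$ by an edge of
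conductance
\[
  c_{st}=\frac{\nu_s\nu_t}{(s-t)^2}\quad(t\in T),\qquad c_{s\infty}=\nu_s .
\]
The \emph{degree} $d_x$ of a node $x\in X$ is the total conductance of the edges at $x$. For $y\in\spC^X$ we always put
$y_\infty=0$, and we define
\[
  Q(y)=\sum c_{st}|y_s-y_t|^2,\qquad D(y)=\sum_{x\in X}d_x|y_x|^2=\sum c_{st}\bigl(|y_s|^2+|y_t|^2\bigr).
\]
Unmarked sums are over all edges. Clearly $Q\le2D$. We write $d(Y)=\sum_{x\in Y\cap X}d_x$, and similarly for other weights.

\begin{lemma}\label{lem:graph}
Let $\bfW=\bfW(X,\pi)$, $\bfA=\bfW(T\cup\{\infty\},\nu)$ and $\bfB=\bfW(S,\nu)$. For $\mathbf v\in\spC^N$ put
$y_x=\mathbf e_x^*\mathbf v$, where $e_x=\ell_{X\setminus\{x\}}$. Then
\[
  \mathbf v^*\bfW\mathbf v=\sum_{x\in X}\pi_x|y_x|^2,\qquad \mathbf v^*(\bfA\ast\bfB)\mathbf v=Q(y).
\]
\end{lemma}

\begin{proof}
The first equality is the definition of $\bfW(X,\pi)$. By \eqref{eq:rankone},
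\[
  \bfA\ast\bfB=\sum_{s\in S}\nu_s[e_s]+\sum_{s\in S,\,t\in T}\nu_s\nu_t\,[\ell_\infty\ell_{X\setminus\{s,t\}}].
\]
Since $\ell_t-\ell_s=(s-t)\ell_\infty$, we have $\ell_\infty\ell_{X\setminus\{s,t\}}=(e_s-e_t)/(s-t)$.
\end{proof}

The degrees can be prescribed. Sinkhorn's theorem \cite{Sinkhorn} states that the rows and columns of a rectangular matrix
with positive entries can be scaled by positive factors so as to have any given positive row and column sums with
equal totals. The factors are unique up to multiplying the row factors, and dividing the column factors, by one number.
Applying it with the sum $d(S)-d(T)$ in the column $\infty$, we obtain the following.

\begin{lemma}\label{lem:sink}
For any positive numbers $d_x$, $x\in X$, with $d(T)<d(S)$ there are unique weights $\nu$, with $\nu_\infty=1$,
that produce the degrees $d_x$. If $S$, $T$ and $d$ are symmetric, then so is $\nu$.
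\end{lemma}

\section{Deconvolution up to an absolute constant}\label{sec:main}

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ with the following property. For all $L,K\ge1$ and every
$\bfW\in\cW_N$, $N=L+K-1$, there exist $\bfA\in\cW_L$ and $\bfB\in\cW_K$ such that
\[
  \bfW\preceq\bfA\ast\bfB\preceq C_0\bfW .
\]
If $\bfW$ is real and $\min(L,K)$ is odd, then $\bfA$ and $\bfB$ can be taken real. One can take $C_0=2^{2210}$.
\end{theorem}

The case $\min(L,K)=1$ is trivial, so we assume $2\le L\le K$. Write $\bfW=\bfW(X,\pi)$ as in Lemma~\ref{lem:nodes}.
We speak of the \emph{symmetric case} when $\bfW$ is real and $L$ is odd; then $X$ and $\pi$ are taken symmetric.

By Lemmas~\ref{lem:graph} and \ref{lem:sink}, it suffices to choose $T$ and degrees $d_x$ comparable to $\pi_x$ so that
$D\le\mathrm{const}\cdot Q$. The danger is a cluster of nodes in which the degrees in $S$ and in $T$ nearly balance,
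since such a cluster may be almost disconnected from the rest of the graph. The next two subsections exclude this. We then
prove the inequality for a special family of vectors and extend it to all vectors.

\subsection{Choice of the nodes}

Let $X_+=X$ in the general case and $X_+=X\cap(0,\infty)$ in the symmetric case. Divide $X_+$ into \emph{blocks} of four
consecutive nodes, the last block being possibly shorter. In each block choose a node of largest weight $\pi$, the
\emph{leader}. In the symmetric case reflect the blocks and their leaders to the negative half-line, and let $0$ form a
block of its own if $0\in X$. The nodes that are not leaders are \emph{candidates}. For a candidate $t$, let $m(t)$ be the
leader of its block and $R_t=|t-m(t)|$.

\begin{lemma}\label{lem:six}
For any $x\in\spR$ and $r>0$, at most six candidates $t$ satisfy $|t-x|\le r$ and $R_t>2r$.
\end{lemma}

\begin{proof}
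The block of such a candidate has nodes both inside and outside $[x-r,x+r]$. There are at most two such blocks, and each
contains at most three candidates.
\end{proof}

Call an integer $j$ an \emph{occupied scale} for $t$ if $2^{j-1}<|x-t|\le2^j$ for some $x\in X$. Let $n_t$ be the number
of occupied scales $j$ with $2^{j+1}<R_t$. The following count is in the spirit of the linear bound for well-separated
pair decompositions \cite{CK}.

\begin{lemma}\label{lem:T}
There is a set $T$ of $L-1$ candidates such that $n_t\le120$ for all $t\in T$. In the symmetric case $T$ can be taken symmetric.
\end{lemma}

\begin{proof}
Consider the $N-1$ gaps between consecutive nodes. Suppose that $j$ is counted in $n_t$, and let $x$ be a node with
$2^{j-1}<|x-t|\le2^j$. The pair $(t,j)$ charges $2^{1-j}|g|$ to every gap $g$ between $t$ and $x$. Its total charge exceeds
one. A gap $g$ is charged at scale $j$ only if $2^j\ge|g|$, and then by at most six candidates, by Lemma~\ref{lem:six}
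applied to its midpoint with $r=2^j$. So each gap receives at most $6\sum_{j:\,2^j\ge|g|}2^{1-j}|g|\le24$, and
$\sum_tn_t\le24(N-1)$.

Put $M=|X_+|$. In both cases the sum of $n_t$ over the candidates in $X_+$ is at most $24M$; in the symmetric case this
follows from $n_{-t}=n_t$ and $N-1\le2M$. We have to select $k$ candidates in $X_+$, where $k=L-1$ in the general case and
$k=(L-1)/2$ in the symmetric case, in which we then add their reflections. As $L-1\le(N-1)/2$, we have $k\le M/2$.

There are $\lfloor3M/4\rfloor\ge k$ candidates in $X_+$. If $M\le20$, all of them have $n_t\le N-1\le40$. If $M>20$,
at most $M/5$ of them have $n_t>120$, and $3M/4-1-M/5\ge M/2$.
\end{proof}

Fix such a set $T$ and put $S=X\setminus T$. All leaders belong to $S$.

\subsection{Choice of the degrees}

Put $\delta=2^{-9}$. For $t\in T$ let $\Pi_t(r)=\pi\bigl(S\cap[t-r,t+r]\bigr)$.

\begin{lemma}\label{lem:d}
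For every $t\in T$ there are positive numbers $d_t$ and $r_t$ such that
\begin{equation}\label{eq:d}
  \delta^{243}\pi_t\le d_t\le\delta\pi_t,\qquad \Pi_t(r_t)\le\delta d_t,\qquad d_t\le\delta\,\Pi_t(2r_t).
\end{equation}
In the symmetric case we can take $d_{-t}=d_t$.
\end{lemma}

\begin{proof}
Let $j_t$ be the least integer with $2^{j_t}\ge R_t$. The sequence $\Pi_t(2^j)$, $j\le j_t$, is non-decreasing and vanishes
for all sufficiently negative $j$. Its last term is at least $\pi_{m(t)}\ge\pi_t$. It increases only at occupied scales,
and at most $n_t+2\le122$ of these do not exceed $j_t$. So it takes at most $121$ values in $(0,\pi_t)$, and it
misses one of the $122$ disjoint intervals $(\delta^{2k}\pi_t,\delta^{2k-2}\pi_t)$, $1\le k\le122$.

Take the least such $k$ and put $d_t=\delta^{2k-1}\pi_t$. Let $r_t=2^j$, where $j$ is the largest integer with
$\Pi_t(2^j)\le\delta d_t$. Then $j<j_t$, and the next term is at least $d_t/\delta$.
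\end{proof}

For $s\in S$ put $d_s=\pi_s$. Since $d_t\le\delta\pi_{m(t)}$ and each leader serves at most three candidates,
$d(T)\le3\delta\,d(S)<d(S)$. Let $\nu$ be the weights given by Lemma~\ref{lem:sink}.

\subsection{The inequality for Cauchy vectors}

For $\zeta$ in the open upper half-plane define the \emph{Cauchy vector} $\omega=\omega(\zeta)$ by
$\omega_x=1/(\zeta-x)$, $x\in X$. For $s\in S$ and $t\in T$,
\begin{equation}\label{eq:cauchy}
  |\omega_s-\omega_t|=\frac{|s-t|}{|\zeta-s|\,|\zeta-t|}\,.
\end{equation}

\begin{lemma}\label{lem:test}
With the above choice of nodes and degrees, $D(\omega)\le82\,Q(\omega)$ for every Cauchy vector $\omega$.
\end{lemma}

\begin{proof}
Call an edge $(s,t)$ \emph{short} if $t\in T$ and $|s-t|\le|\zeta-t|/4$. For any other edge,
$|\omega_s|^2+|\omega_t|^2\le41|\omega_s-\omega_t|^2$. This is obvious for $t=\infty$. For $t\in T$ it follows from
\eqref{eq:cauchy}, because $|\zeta-t|<4|s-t|$ and $|\zeta-s|<5|s-t|$. For a short edge $|\zeta-s|\ge\frac34|\zeta-t|$, so
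$|\omega_s|^2+|\omega_t|^2\le3|\omega_t|^2$. Hence
\begin{equation}\label{eq:short}
  D(\omega)\le41\,Q(\omega)+3\sum_{t\in T}\sigma_t|\omega_t|^2,
\end{equation}
where $\sigma_t$ is the total conductance of the short edges at $t$. Since $c_{st}\le d_s=\pi_s$,
\[
  \sigma_t\le\min\bigl\{d_t,\ \Pi_t(|\zeta-t|/4)\bigr\}.
\]
Let $D_S$ and $D_T$ be the parts of the sum $\sum_xd_x|\omega_x|^2$ taken over $S$ and $T$. We split $T$ into two classes.

(a) Suppose that $R_t\le3|\zeta-t|$. Then $|\omega_t|\le4|\omega_{m(t)}|$ and $\sigma_t\le\delta\pi_{m(t)}$. Each leader is used at most
three times, so these nodes contribute at most $48\delta D_S$ to $\sum_t\sigma_t|\omega_t|^2$.

(b) Suppose that $R_t>3|\zeta-t|$. If $|\zeta-t|/4\le r_t$, then $\sigma_t\le\Pi_t(r_t)\le\delta d_t$ by \eqref{eq:d}.
Otherwise $\sigma_t\le d_t\le\delta\Pi_t(2r_t)\le\delta\Pi_t(|\zeta-t|/2)$. In either case
\[
  \sigma_t|\omega_t|^2\le\delta d_t|\omega_t|^2+\delta\sum_{s\in S:\ |s-t|\le|\zeta-t|/2}\pi_s|\omega_t|^2 .
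\]
For $s$ in the last sum, the number $r=|\zeta-s|$ lies between $\frac12|\zeta-t|$ and $\frac32|\zeta-t|$. Therefore
$|\omega_t|^2\le\frac94|\omega_s|^2$, $|t-s|\le r$ and $R_t>2r$. By Lemma~\ref{lem:six}, a given $s$ occurs for at most six nodes
$t$. So this class contributes at most $\delta D_T+\frac{27}2\delta D_S$.

The last term in \eqref{eq:short} is thus at most $3\cdot62\,\delta D(\omega)\le D(\omega)/2$.
\end{proof}

\subsection{From Cauchy vectors to all vectors}

The next lemma holds for any $S$, $T$ and $\nu$. It is an instance of what is called the reproducing kernel thesis
\cite{Nikolski}. The last step of its proof is the standard derivation of Cheeger's inequality for graphs \cite{Dodziuk}.

\begin{lemma}\label{lem:rkt}
If $D(\omega)\le\Lambda Q(\omega)$ for all Cauchy vectors $\omega$, then $D(y)\le512\Lambda^2Q(y)$ for all $y\in\spC^X$.
\end{lemma}

\begin{proof}
Let $Y\subset X$. Denote by $\partial Y$ the set of edges with exactly one end in $Y$, and by $c(\partial Y)$ their total
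conductance. We first show that
\begin{equation}\label{eq:iso}
  d(Y)\le16\Lambda\,c(\partial Y).
\end{equation}
Put
\[
  f(\zeta)=\sum_{s\in S}\frac{\nu_s}{|\zeta-s|^2},\qquad h(\zeta)=1+\sum_{t\in T}\frac{\nu_t}{|\zeta-t|^2}.
\]
Let $F(\zeta)$ and $H(\zeta)$ be the fractions of $f(\zeta)$ and $h(\zeta)$ contributed by the nodes in $Y$.
By \eqref{eq:cauchy}, $Q(\omega)=fh$ and
\begin{equation}\label{eq:FH}
  \sum_{\partial Y}c_{st}|\omega_s-\omega_t|^2=fh\,\bigl(F(1-H)+H(1-F)\bigr)
  =Q(\omega)\Bigl(\tfrac12+2\bigl(F-\tfrac12\bigr)\bigl(\tfrac12-H\bigr)\Bigr).
\end{equation}
Fix $x\in Y$ and let $\zeta=x+\mathrm ir$. We claim that the last bracket is at least $\frac12$ for some $r>0$.
This is clear if $H$ takes the value $\frac12$. Otherwise $H<\frac12$ for all $r$, since $H\to0$ as $r\to\infty$.
Then $x\notin T$, because $x\in T$ would give $H\to1$ as $r\to0$. So $x\in S$, hence $F\to1$ as $r\to0$, and any small $r$ will do.

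For $x'\in X$ let $b_{x'}$ be the total conductance of the edges of $\partial Y$ at $x'$. For the chosen $r$, the hypothesis and
\eqref{eq:FH} give
\[
  \sum_{x'\in X}d_{x'}|\omega_{x'}|^2\le\Lambda Q(\omega)\le2\Lambda\sum_{\partial Y}c_{st}|\omega_s-\omega_t|^2
  \le4\Lambda\sum_{x'\in X}b_{x'}|\omega_{x'}|^2 .
\]
The function $x'\mapsto|\omega_{x'}|^2=1/((x'-x)^2+r^2)$ is a positive mixture of indicators of intervals centred at $x$. Hence one
of these intervals, $I_x$, satisfies $d(I_x)\le4\Lambda\,b(I_x)$. A minimal subfamily of the intervals $I_x$ that covers $Y$
covers no point more than twice. So $d(Y)\le8\Lambda\,b(X)\le16\Lambda\,c(\partial Y)$, which is \eqref{eq:iso}.

Now apply \eqref{eq:iso} to $Y=\{x:|y_x|^2>\tau\}$ and integrate over $\tau>0$. By the Cauchy--Schwarz inequality,
\[
  D(y)\le16\Lambda\sum c_{st}\bigl||y_s|^2-|y_t|^2\bigr|\le16\Lambda\,Q(y)^{1/2}\bigl(2D(y)\bigr)^{1/2}. \qedhere
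\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemmas~\ref{lem:test} and \ref{lem:rkt} give $D\le512\cdot82^2\,Q\le2^{22}Q$. Together with $Q\le2D$ and
$\delta^{243}\pi_x\le d_x\le\pi_x$, this yields
\[
  2^{-2209}\sum_x\pi_x|y_x|^2\le Q(y)\le2\sum_x\pi_x|y_x|^2 .
\]
By Lemma~\ref{lem:graph}, the pair $\bfA=2^{2209}\,\bfW(T\cup\{\infty\},\nu)$, $\bfB=\bfW(S,\nu)$ satisfies the required
inequalities. By Lemma~\ref{lem:nodes}, $\bfA\in\cW_L$ and $\bfB\in\cW_K$. In the symmetric case $S$, $T$ and $\nu$ are
symmetric, so both matrices are real.
\end{proof}

Since the factors belong to the same class as $\bfW$, the theorem can be iterated.

\begin{corollary}
Let $\bfW\in\cW_N$ and let $L_1,\dots,L_m$ be positive integers with sum $N+m-1$. Then there are $\bfA_j\in\cW_{L_j}$ with
$\bfW\preceq\bfA_1\ast\dots\ast\bfA_m\preceq C_0^{m-1}\bfW$.
\end{corollary}

\begin{remark}\rm
By \eqref{eq:onb}, $G_\bfW(z,\bar w)$ is the Christoffel--Darboux kernel of $\cP_N$ for a measure on the unit circle.
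So Theorem~\ref{th:main} says that every such kernel is within the factor $C_0$, in the order of non-negative definite kernels, of
a product of two Christoffel--Darboux kernels whose degrees are prescribed and add up to its own.
\end{remark}

\section{Construction of real matrices $\bfA$ and $\bfB$}\label{sec:real}

For a real matrix $\bfW=(w_{i,j})\in\cW_n$, $n\ge2$, put $\varphi(\bfW)=-w_{0,n-1}/w_{0,0}$. This is the partial
autocorrelation of the process at lag $n-1$, and $|\varphi(\bfW)|<1$.

\begin{theorem}\label{th:real}
Let $\bfW\in\cW_N$ be real and $L+K=N+1$. There exist real $\bfA\in\cW_L$ and $\bfB\in\cW_K$ with distortion at most
\begin{itemize}
\item[(a)] $4C_0$, if $L$ and $K$ are not both even;
\item[(b)] $4C_0/(1-|\varphi(\bfW)|)$, if $L$ and $K$ are both even.
\end{itemize}
\end{theorem}

We need two lemmas. For $\bfW=\bfS^{-1}\in\cW_n$, let $\bfW'\in\cW_{n-1}$ be the inverse of the leading principal submatrix of $\bfS$
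of size $n-1$.

\begin{lemma}\label{lem:peel}
For real $\bfW\in\cW_n$, $n\ge2$, we have $(1-|\varphi(\bfW)|)\,\bfW\preceq\bfI_2\ast\bfW'\preceq2\bfW$.
\end{lemma}

\begin{proof}
Use the inner product given by $\bfS$. By \eqref{eq:rankone} and \eqref{eq:onb}, $(\bfI_2\ast\bfW')\bfS$ is the sum of the
orthogonal projectors onto $\cP_{n-1}$ and $z\cP_{n-1}$. So it equals twice the identity minus the projectors onto the two normals.
The unit normals are the last and the first columns of $\bfW$, divided by $\sqrt{w_{n-1,n-1}}=\sqrt{w_{0,0}}$. Their inner product is
$-\varphi(\bfW)$, so the sum of their projectors has norm $1+|\varphi(\bfW)|$.
\end{proof}

For $\lambda\in(-1,1)$ let $\bfM_n$ be the real invertible matrix of the map
\[
  u(z)\mapsto(1+\lambda z)^{n-1}u\Bigl(\frac{z+\lambda}{1+\lambda z}\Bigr),\qquad u\in\cP_n .
\]
For a matrix $\mathbf U$ of size $n$ put $\mathbf U^\lambda=\bfM_n\mathbf U\bfM_n^\top$.

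\begin{lemma}\label{lem:mob}
The transformation $\mathbf U\mapsto\mathbf U^\lambda$ maps the real matrices in $\cW_n$ onto themselves, preserves $\preceq$,
and satisfies $(\bfA\ast\bfB)^\lambda=\bfA^\lambda\ast\bfB^\lambda$. If $N$ is even and $\bfW\in\cW_N$ is real, then
$\varphi(\bfW^\lambda)=0$ for some $\lambda\in(-1,1)$.
\end{lemma}

\begin{proof}
The substitution maps the unit circle onto itself. So $\bfM_n$ takes an orthonormal basis for a measure on the circle to an
orthonormal basis for another such measure. The inverse of $\bfM_n$ is a multiple of the same matrix with $-\lambda$. Together with
\eqref{eq:rankone} and \eqref{eq:onb}, this proves the first statement. The $(0,N-1)$ entry of $\bfW^\lambda$ is
$\lambda^{N-1}G_\bfW(\lambda,1/\lambda)$. This polynomial in $\lambda$ is positive at $1$ and, for even $N$, negative at $-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
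Assume $L\le K$. Odd $L$ is covered by Theorem~\ref{th:main}, so let $L$ be even. Theorem~\ref{th:main} gives real
$\bfA_1\in\cW_{L-1}$ and $\bfB\in\cW_K$ with $\bfW'\preceq\bfA_1\ast\bfB\preceq C_0\bfW'$. Extend the autocovariance matrix
$\bfA_1^{-1}$ by one lag with zero partial autocorrelation, as the Durbin--Levinson recursion allows \cite{BD}. This gives a
real $\bfA\in\cW_L$ with $\bfA'=\bfA_1$ and $\varphi(\bfA)=0$. By Lemma~\ref{lem:peel},
$\bfA\preceq\bfI_2\ast\bfA_1\preceq2\bfA$, and therefore
\[
  (1-|\varphi(\bfW)|)\,\bfW\preceq\bfI_2\ast\bfW'\preceq\bfI_2\ast\bfA_1\ast\bfB\preceq2\,\bfA\ast\bfB
  \preceq2\,\bfI_2\ast\bfA_1\ast\bfB\preceq2C_0\,\bfI_2\ast\bfW'\preceq4C_0\bfW .
\]
This proves the bound in (b) for even $L$ and any $K\ge L$. If $K$ is odd, then $N$ is even. In this case apply the bound to
$\bfW^\lambda$ with $\varphi(\bfW^\lambda)=0$ and transform the factors back by Lemma~\ref{lem:mob}.
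\end{proof}

The partial autocorrelations of an AR($p$) process vanish at lags greater than $p$. So for the matrices considered in \cite{GZ}
we obtain the following.

\begin{corollary}\label{cor:ar}
Let $\bfW$ be the inverse autocovariance matrix of size $N\ge p+2$ of a real stationary AR($p$) process. For every window length
$L$ there are real positive definite $\bfA$ and $\bfB$ with distortion at most $4C_0$.
\end{corollary}

\section{Non-existence of better bounds}\label{sec:lower}

In this section $\bfA$ and $\bfB$ are arbitrary non-negative definite matrices, not necessarily in $\cW_L$ and $\cW_K$.

\begin{theorem}\label{th:lower}
\begin{itemize}
\item[(a)] For $\bfW=\bfI_3$ and $L=K=2$, every real or complex pair has distortion at least $2$.
\item[(b)] For any even $L$ and $K$, the best distortion of real pairs is unbounded over real $\bfW\in\cW_N$.
\item[(c)] For any $L,K\ge2$, the best distortion of real or complex pairs is unbounded over diagonal positive definite $\bfW$.
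\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\bfA\ast\bfB=(c_{i,j})\succeq\bfI_3$. Then
$|c_{0,2}|^2\le(c_{0,0}-1)(c_{2,2}-1)\le(\sqrt{c_{0,0}c_{2,2}}-1)^2$. Since $c_{0,0}=a_{0,0}b_{0,0}$,
$c_{2,2}=a_{1,1}b_{1,1}$ and $c_{0,2}=a_{0,1}b_{0,1}$, we get
\[
  c_{1,1}=a_{0,0}b_{1,1}+a_{1,1}b_{0,0}+2\operatorname{Re}(a_{0,1}b_{1,0})\ge2\sqrt{c_{0,0}c_{2,2}}-2|c_{0,2}|\ge2 .
\]

For (b) and (c) we pass to a limit. Suppose that $\bfW_k\to\bfW_\infty\ne0$ and
$\bfW_k\preceq\bfA_k\ast\bfB_k\preceq C\bfW_k$, normalized by $\tr\bfA_k=1$. By \eqref{eq:rankone}, $\tr(\bfA\ast\bfB)$ is positive on the
compact set of non-negative definite pairs with unit traces. Hence the matrices $\bfB_k$ are bounded. Along a subsequence we obtain
limits $\bfA$ and $\bfB$ with $\bfW_\infty\preceq\bfA\ast\bfB\preceq C\bfW_\infty$. Let $U\subset\cP_L$ and $V\subset\cP_K$ be their
ranges. By \eqref{eq:rankone}, the products $uv$ with $u\in U$ and $v\in V$ span the range of $\bfW_\infty$.

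(b) The number $N-1$ is even. Take $N-1$ distinct non-real points of the unit circle, in conjugate pairs, and let $g$ be the monic
polynomial with these roots. Let $\bfS_0$ be the Toeplitz matrix of the measure with unit masses at these points. Its kernel is
spanned by $g$. The real matrices $\varepsilon(\bfS_0+\varepsilon\bfI_N)^{-1}\in\cW_N$ tend to a positive multiple of $[g]$ as
$\varepsilon\to0$. If real pairs had bounded distortion, there would be real $u\in\cP_L$ and $v\in\cP_K$ with $uv=g$.
Then $u$ has odd degree $L-1$ and hence a real root, whereas $g$ has none.

(c) Take $\diag(1,\varepsilon,\dots,\varepsilon,1)$ with $\varepsilon\to0$. If the distortion were bounded, the products $uv$
would span the space generated by $1$ and $z^{N-1}$. Then $V$ contains a polynomial of degree $K-1>0$. Its product with a non-zero
$u\in U$ is not constant, so it has degree $N-1$. Thus all non-zero elements of $U$ have degree $L-1$, and $\dim U=1$. In the same
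way $\dim V=1$. So the products span a space of dimension one, a contradiction.
\end{proof}

\begin{remark}\rm
Every real matrix in $\cW_N$ comes from a stationary autoregression of order at most $N-1$. Therefore (b) shows that the condition
$N\ge p+2$ in Corollary~\ref{cor:ar} cannot be weakened to $N\ge p+1$. Part (c) shows that stationarity is essential even for
independent observations.
\end{remark}

\section{Distortion close to one for a stationary AR($p$) model and a short window}\label{sec:ar}

Consider the real model $\xi_n=\phi_1\xi_{n-1}+\dots+\phi_p\xi_{n-p}+\varepsilon_n$ with unit innovation variance. Put
\[
  a(z)=1-\sum_{k=1}^p\phi_kz^k=\prod_{k=1}^p(1-\lambda_kz),\qquad \tilde a(z)=z^pa(1/z),\qquad
  \tau=\sum_{k=1}^p\frac{1+|\lambda_k|}{1-|\lambda_k|},
\]
where $|\lambda_k|<1$. Let $\bfW$ be the inverse autocovariance matrix of size $N$. We use one diagonal and one banded factor.
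For $L>p\ge1$ this is the shape for which \cite[Section~7]{GZ} rules out an exact deconvolution.

\begin{theorem}\label{th:ar}
Let $N-p=qL+r$ with $q\ge1$ and $0\le r<L$. Define the non-negative definite $(2p+1)$-diagonal matrix of size $K$
\[
  \bfB=\sum_{j=0}^{q-1}\frac{q-j}{q}\Bigl([z^{jL}a]+[z^{N-p-(j+1)L}\tilde a]\Bigr).
\]
Then
\[
  (1-\tau/q)\,\bfW\preceq\bfI_L\ast\bfB\preceq(1+1/q)\,\bfW .
\]
In particular, for $q>\tau$ the distortion of $(\bfI_L,\bfB)$ is at most $(q+1)/(q-\tau)$.
\end{theorem}

\begin{proof}
The inner product is that of $L^2(|a|^{-2}d\mu_0)$, where $\mu_0$ is the uniform distribution on the circle. Let
$v_1,\dots,v_p$ be a real orthonormal basis of $\cP_p$, and let $M=N-p$. Since $\int z^ka^{-1}d\mu_0=0$ for $k>0$, the polynomials
$z^ka$ ($0\le k<M$) and $z^Mv_i$ ($1\le i\le p$) form an orthonormal basis of $\cP_N$. For the same reason
$\{a,zv_1,\dots,zv_p\}$ and $\{v_1,\dots,v_p,\tilde a\}$ are orthonormal bases of $\cP_{p+1}$. Put
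$\theta=zw$, $\alpha=a(z)a(w)$, $\tilde\alpha=\tilde a(z)\tilde a(w)$ and $V=\sum_iv_i(z)v_i(w)$. Then \eqref{eq:onb} gives the
Christoffel--Darboux formulas
\begin{equation}\label{eq:cd}
  (1-\theta)V=\alpha-\tilde\alpha,\qquad(1-\theta)G_\bfW=\alpha-\theta^M\tilde\alpha .
\end{equation}
The gf of $\bfI_L$ is $(1-\theta^L)/(1-\theta)$, and summation by parts gives
\[
  (1-\theta^L)G_\bfB=\alpha-\theta^M\tilde\alpha+\frac1q\sum_{j=0}^{q-1}\theta^{jL}\bigl(\theta^r\tilde\alpha-\theta^L\alpha\bigr).
\]
Dividing by $1-\theta$ and using \eqref{eq:cd}, we obtain $\bfI_L\ast\bfB=\bfW+(\mathbf E_1-\mathbf E_2)/q$, where
\[
  \mathbf E_1=\sum_{j=0}^{q-1}\ \sum_{k=jL+r}^{(j+1)L-1}[z^ka],\qquad
  \mathbf E_2=\sum_{j=0}^{q-1}\sum_{i=1}^p[z^{jL+r}v_i].
\]
The exponents $k$ in $\mathbf E_1$ are distinct and less than $M$, so $0\preceq\mathbf E_1\preceq\bfW$.

It remains to show that $\mathbf E_2\preceq\tau\bfW$. We have $\tilde a/a=\prod_kb_k$ with $b_k(z)=(z-\lambda_k)/(1-\bar\lambda_kz)$.
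For $|z|<1$, \eqref{eq:cd} with $w=\bar z$ gives
\[
  \frac{\sum_i|v_i(z)|^2}{|a(z)|^2}=\frac{1-\prod_k|b_k(z)|^2}{1-|z|^2}
  \le\sum_k\frac{1-|b_k(z)|^2}{1-|z|^2}=\sum_k\frac{1-|\lambda_k|^2}{|1-\bar\lambda_kz|^2}\le\tau .
\]
By continuity the same bound holds on the circle. So for $u\in\cP_N$, Bessel's inequality in $L^2(\mu_0)$ yields
\[
  \sum_{j,i}|\langle u,z^{jL+r}v_i\rangle|^2\le\int|u|^2\sum_i|v_i|^2\,|a|^{-4}d\mu_0\le\tau\langle u,u\rangle ,
\]
which is the required inequality.
\end{proof}

Adding a small multiple of $\bfI_K$ makes $\bfB$ positive definite and changes a finite distortion arbitrarily little. For $p=0$ and
$L$ dividing $N$, the matrix $\bfB$ is proportional to the known exact weight for white noise; see \cite[Lemma~1]{ZG}.

\section{Conclusion}\label{sec:concl}

The obstructions to exact deconvolution of an inverse autocovariance matrix cost no more than a constant factor. With complex
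Hermitian weights this holds for every stationary noise with non-singular covariance matrix and every window length. With real
weights it holds whenever the trajectory matrix has an odd number of rows or of columns, and for every window length if the noise
is a stationary autoregression of order at most $N-2$. The weights can be taken to be inverse autocovariance matrices of two other
stationary processes. There is no such bound for non-stationary noise, or for general stationary noise with real weights of two even sizes.

The best value of $C_0$ remains unknown: we have only placed it between $2$ and $2^{2210}$. The upper bound is large mainly because
of the pigeonhole argument in Lemma~\ref{lem:d}, and it has no numerical use. For a given stationary autoregression and a window that is
short compared with the series, the explicit weights of Theorem~\ref{th:ar} have distortion $1+O(L/N)$.

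\end{document}
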